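# Testing Majority Conduct

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests of firm conduct pick one model for many markets, yet conduct may differ across markets. We ask whether the Rivers and Vuong (2002) (RV) test picks the model that most markets follow. It need not: with logit demand, it can select competition when almost all markets collude. We then show how to count markets. Suppose demand is known, shocks lie in a known compact set, equilibria are continuous and invertible, and the instrument has a known distribution and is independent of conduct and shocks. With two models, the share of markets following each is always identified if and only if the instrument always falsifies one model when the other holds everywhere. The share then has a bounded unbiased estimator and an exact randomized test, however conduct is related to the shocks. With finitely many models, a continuous instrument suffices if the models always disagree on its pass-through to some outcome index.

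## 1 Introduction

The harm from market power depends on how widespread anticompetitive behavior is. A cartel may hold in some cities and fail in others, and a manufacturer may sign different contracts with different retailers. Tests of conduct nevertheless pool all markets and report a single winner. Duarte, Magnolfi, Sølvsten, and Sullivan (2024) (DMSS) make the case for choosing that winner with the RV test. They measure a model's lack of fit by the mean squared error of its predicted markups, and they liken the resulting standard of proof to a preponderance of the evidence.

We ask whether a preponderance of the evidence is also a preponderance of the markets. If every market follows one of two candidate models, does RV select the more common one? If not, can any test do so when the researcher does not know which markets are which?

The answer to the first question is no. RV holds a vote in which markets are weighted by how strongly the instruments move the gap between the two models' markups. This weight depends on the market's own conduct. Take logit demand, the same distribution of shocks under both regimes, and an instrument that is monotone in a common demand shifter. RV then selects collusion over Nash price setting only if collusive markets outnumber competitive ones by a factor above $e^{\gamma}$, where $\gamma$ is the smallest cartel overcharge in units of utility. The required majority can be arbitrarily close to unanimity.

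Our main result answers the second question. We maintain that demand is known, that cost and demand shocks lie in a known compact set, and that each model maps shocks to outcomes continuously and invertibly. The instrument has a known distribution and is independent of conduct and shocks. Conduct may depend on the shocks in any way, so cartels may form exactly where they are most profitable.

Counting markets clearly requires that the instrument tell the two models apart when one of them holds in every market. We prove that it requires nothing more. The same condition identifies the joint distribution of conduct and shocks, and it gives a bounded unbiased estimator of the share of markets following each model. This holds for any number of products, and the instrument may be binary.

When two values of the instrument suffice for falsification, we construct the estimator explicitly. It uses two familiar operations: backing out costs and solving for equilibrium. The resulting test of equal shares cannot be degenerate, and a randomized version has an exact binomial distribution. For a balanced binary instrument, we bound how much worst-case local power any other test can gain over it.

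With three or more models, pairwise falsifiability is no longer enough. A continuous instrument restores identification if, at every outcome, the models imply different pass-through to some scalar index. Under a single crossing condition, $M$ values of the instrument suffice for $M$ models, and $M-1$ values need not.

Our starting point is the work on falsifying a single model of conduct by Berry and Haile (2014) and DMSS. Dearing et al. (2024) trace instrument relevance to pass-through. Our weighting result is in the spirit of Imbens and Angrist (1994) and of Corts (1999), who shows that conduct estimates reflect marginal responses rather than average markups. Porter (1983) and Ellison (1994) allow for unobserved conduct regimes, using parametric distributions for the shocks.

The closest econometric work is Kitamura and Laage (2018), who identify switching regressions from the independence of errors and covariates. Their regression functions are unknown, while the outcome in those regressions is scalar and the errors are additive. Our equilibrium maps are known but multivariate and nonseparable. For this setting we obtain a necessary and sufficient condition and finite-sample inference. Henry, Kitamura, and Salanié (2014) use the reverse exclusion restriction, under which the instrument moves only the mixing weights. Like Bonhomme (2012) and Escanciano (2020), we seek a function of the data with a prescribed mean given the latent type. Escanciano shows that for many features of unobserved heterogeneity no such function has finite variance.

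Several of our tools have a history. With a binary instrument, the problem is to recover a measure on two graphs from its marginals. The alternating chains that arise are the lightning bolts of Marshall and O'Farrell (1983); see also Ahmad, Kim, and McCann (2011). Using a Jordan decomposition to turn a signed solution into a positive one is a familiar step in such problems (e.g., Cichomski and Osękowski, 2023). The link between total variation and minimax testing is in Kraft (1955), and our ballots work like the randomized responses of Warner (1965).

Section 2 sets out the environment, and Section 3 derives the weights that RV places on markets. Section 4 links falsifiability to identification. Section 5 builds the test, Section 6 treats more than two models, and Section 7 discusses what remains open. Appendix A contains the proofs.

## 2 Testing Environment

The researcher observes $n$ markets with $J$ products each. In each market she sees an outcome $y=(p,s)$, made up of prices and shares, and an instrument $z$. She does not see the shocks $u=(\xi,c)$, made up of demand unobservables and constant marginal costs. We condition on any other observables throughout.

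Under model $m$, prices satisfy

$$p=c+\Delta_m(p,s,z),$$

where $\Delta_m$ is the vector of markups. The instrument shifts demand and is excluded from cost. A tax or other cost shift of known size fits this description once prices are measured net of it.

We depart from DMSS by letting $m$ be an unobserved feature of the market. We call $\theta=(m,u)$ the market's *type* and denote its distribution by $\nu$. Until Section 6 there are two models, and the parameter of interest is

$$\lambda=\Pr(m=2).$$

**Assumption 1.** Markets are iid. The instrument $z$ is independent of $\theta$ and has a known distribution $\pi$ with compact support $\mathcal Z$.

**Assumption 2.** (i) Demand and the markup functions are known, the markup functions are continuous, and $u$ lies in a known compact set $\mathcal U$. (ii) Under model $m$ the outcome is $y=Y_m(u,z)$, where $Y_m$ is known, continuous on $\mathcal U\times\mathcal Z$, and one-to-one in $u$ for each $z$.

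Assumption 1 is stronger than the orthogonality condition in DMSS, but it leaves $\nu$ unrestricted. Like the main text of DMSS, Assumption 2 sets aside demand estimation. The set $\mathcal U$ may be much larger than the support of the shocks. Part (ii) asks for a continuous equilibrium map, such as a unique equilibrium or a known continuous selection. This map is one-to-one whenever demand can be inverted for $\xi$ (Berry, Gandhi, and Haile, 2013), because the pricing equation then gives $c$.

## 3 The RV Test as a Weighted Vote

Let $\zeta_j(z)$ be the vector of instruments that the researcher forms for product $j$. We center it at zero, which corresponds to the residualization in DMSS. Their measure of lack of fit is $Q_m=\|g_m\|_W^2=g_m'Wg_m$, where

$$g_m=\frac1J\sum_j E\big[\zeta_j(z)(p_j-\Delta_{mj})\big],\qquad W=\Big(\frac1J\sum_jE\big[\zeta_j(z)\zeta_j(z)'\big]\Big)^{-1},$$

and $W$ is assumed to exist. In large samples RV selects the model with the smaller $Q_m$.

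Let $D=\Delta_2-\Delta_1$ be the markup gap at the realized outcome. Its covariance with the instruments among the markets that follow model $m$ is

$$d_m=\frac1J\sum_jE\big[\zeta_j(z)D_j\mid m\big].$$

**Proposition 1.** *Let Assumptions 1 and 2 hold with $0<\lambda<1$. Then $Q_1=\lambda^2\|d_2\|_W^2$ and $Q_2=(1-\lambda)^2\|d_1\|_W^2$. Unless $d_1=d_2=0$, model 2 therefore has the better fit if and only if*

$$\lambda>\lambda^*=\frac{\|d_1\|_W}{\|d_1\|_W+\|d_2\|_W}.$$

A market that follows model $m$ thus carries weight $\|d_m\|_W$. The two weights generally differ even when conduct is assigned at random, because the gap is evaluated at different equilibria.

*Example 1:* Let model 1 be perfect competition and model 2 be monopoly in a market for one good. Let demand have constant monopoly pass-through $\rho\neq1$, so that $\Delta_2=(1/\rho-1)(\xi+z-p)$. The gap is $(1/\rho-1)(\xi+z-c)$ in a competitive market and $\rho$ times that amount in a monopolized one. Hence $d_2=\rho d_1$, and $\lambda^*=1/(1+\rho)$ for every relevant function of $z$. With linear demand, RV selects monopoly only if it holds in more than two thirds of markets. All relevant instrument sets built from $z$ give the same verdict, so comparing them reveals no conflict.

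In the example, the direction of the tilt depends on whether $\rho$ is below one. For logit demand we can sign it for any number of asymmetric multiproduct firms. Let $z$ be scalar and nondegenerate, and let

$$s_j=\frac{\exp(\xi_j+z-\beta p_j)}{1+\sum_k\exp(\xi_k+z-\beta p_k)},\qquad \beta>0. \tag{1}$$

Model 1 is Nash price setting by two or more firms, and model 2 is joint profit maximization. Write $p^{(m)}$ for equilibrium prices under model $m$. Let $\gamma$ be the minimum of $\beta(p_j^{(2)}-p_j^{(1)})$ over products, over $\mathcal U$, and over the smallest interval containing $\mathcal Z$.

**Proposition 2.** *Let Assumptions 1 and 2 hold in this logit setting, and let $u$ have the same distribution under both models. Let all products share the same instruments, consisting of either one nondecreasing function of $z$ or indicators for a partition of $z$ into intervals. Then $\gamma>0$ and*

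$$\lambda^*\ \ge\ \frac{e^\gamma}{1+e^\gamma}\ >\ \frac12 .$$

*The supremum of $\lambda^*$ over such environments is one.*

Table 1 shows that the required majority can be large in ordinary markets.

**Table 1: Share of Markets That Must Collude for RV to Select Collusion**

| Outside share under Nash pricing | 0.70 | 0.40 | 0.20 | 0.05 |
|---|---|---|---|---|
| Overcharge $\gamma$ | 0.25 | 0.63 | 1.09 | 2.07 |
| Lower bound in Proposition 2 | 0.563 | 0.652 | 0.749 | 0.888 |
| Threshold $\lambda^*$ | 0.622 | 0.765 | 0.873 | 0.965 |

*There are four symmetric firms and a single value of $u$. Entries are limits as the range of $z$ shrinks to a point, computed from the formulas in the proof of Proposition 2.*

This pair of models matters in practice. In the yogurt application of DMSS, the zero retail margin model has Nash markups and the zero wholesale margin model has joint profit maximizing markups. DMSS select the former, while Villas-Boas (2007) favors the latter. The demand system and instruments in DMSS fall outside Proposition 2, and we make no claim about their data. The proposition does show that a verdict of this kind need not describe most markets.

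## 4 Falsifiability and the Share of Markets

For a measure $G$ on $\mathcal U$, let $A_mG$ be the image of $G\otimes\pi$ under $(u,z)\mapsto(Y_m(u,z),z)$. When $G$ is a distribution, $A_mG$ is the law of the data if every market follows model $m$. For a measure $\mu$ on types, let $\mu_m$ be its restriction to model $m$. The law of the data is then

$$A\nu=A_1\nu_1+A_2\nu_2 .$$

We call the instrument *falsifying* if $A_1G_1\neq A_2G_2$ for all distributions $G_1$ and $G_2$ on $\mathcal U$. This is the falsifiability of Berry and Haile (2014), stated for an independent instrument and required for every distribution of the shocks. It refers only to economies in which all markets behave alike.

A sufficient condition is relevance in the sense of DMSS: $Q_2>0$ whenever model 1 holds in all markets. The proof of Proposition 2 verifies this condition for (1) and any nondegenerate $z$.

We measure the strength of the instrument by

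$$\kappa=\inf_{\mu}\ \|A_2\mu_2-A_1\mu_1\|,$$

where $\mu$ ranges over distributions of types and $\|\sigma\|$ is the total mass of $|\sigma|$. This number depends only on known objects.

**Proposition 3.** *Under Assumptions 1 and 2, the following are equivalent:*

*(i) the instrument is falsifying;*

*(ii) $\kappa>0$;*

*(iii) for every continuous function $h$ of the type, there is a bounded continuous function $\psi_h$ of the data with $E[\psi_h(y,z)\mid\theta]=h(\theta)$ for all $\theta$;*

*(iv) $\nu$ is identified, whatever its value;*

*(v) $\lambda$ is identified, whatever the value of $\nu$.*

*Moreover, for every $k\in(0,\kappa)$, some randomized rule that sees one market names its conduct correctly with probability exactly $(1+k)/2$ at every type. No rule is correct with probability above $(1+\kappa)/2$ at every type.*

Taking $h=1\{m=2\}$ in part (iii) makes the share of collusive markets the mean of a bounded observable. Other choices of $h$ give the average overcharge or the covariance between collusion and cost.

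The result rests on invertibility. Suppose two distributions of types generate the same data. Their difference adds some types and removes others. An added type and a removed type of the same model never offset each other, because they produce different outcomes. All offsetting must therefore take place across models. Dropping the signs then leaves a population of model 1 markets that looks exactly like a population of model 2 markets.

The same reasoning shows what is lost when the instrument is not falsifying. Let $a_m$ be the largest mass of a measure $\mu$ with $0\le\mu\le\nu_m$ such that $A_m\mu=A_{3-m}\mu'$ for some $\mu'\ge0$. It is the size of the largest group of model $m$ markets that, taken alone, fails to falsify the other model.

**Proposition 4.** *Under Assumptions 1 and 2, the identified set for the share of model 2 markets is $[\lambda-a_2,\ \lambda+a_1]$.*

## 5 A Test of Majority Conduct

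### 5.1 Constructing the Vote

Proposition 3 does not say how to find $\psi_h$. We now construct it for the share.

Given a type $\theta=(m,u)$ and a value $z$, solve for the outcome $Y_m(u,z)$. Then back out the shocks $u'$ that produce this outcome under the other model. If such a $u'$ exists in $\mathcal U$, set $\phi_z(\theta)=(3-m,u')$. Otherwise leave $\phi_z(\theta)$ undefined.

Now run a simulation that starts at $\theta$. Draw an artificial instrument $z'$ from $\pi$, move to $\phi_{z'}(\theta)$, and repeat with fresh draws until the move is undefined. Let $\tau(\theta)$ be the expected number of draws. We call it the *lifetime* of $\theta$.

Each model offers at most one explanation of an observed market. Set $\tau_m(y,z)=\tau(m,u)$ if $y=Y_m(u,z)$ for some $u\in\mathcal U$, and set it to zero otherwise. The market's *vote* is the difference between the lifetimes of its two explanations:

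$$\psi(y,z)=\tau_2(y,z)-\tau_1(y,z).$$

**Proposition 5.** *Let Assumptions 1 and 2 hold.*

*(i) If $\mathcal Z$ contains two values such that an instrument supported on them is falsifying, then $\tau$ is bounded.*

*(ii) If $\tau$ is bounded, then for every $u\in\mathcal U$,*

$$E[\psi(y,z)\mid m=1,u]=-1,\qquad E[\psi(y,z)\mid m=2,u]=1 .$$

In expectation, every market casts exactly one vote for its own conduct. Part (i) covers every falsifying binary instrument, as well as the logit setting of Section 3.

The vote also repairs the RV criterion. If the moments $g_1$ and $g_2$ are replaced by $E[\psi+1]/2$ and $E[\psi-1]/2$, their squares are $\lambda^2$ and $(1-\lambda)^2$. Equal fit then means equal shares.

### 5.2 Size and Power

Let $L=\sup|\psi|$, and let $\bar\psi$ be the sample mean of the votes. We estimate the share by $\hat\lambda=(1+\bar\psi)/2$. For an exact test, let each market cast a ballot for model 2 with probability $(1+\psi/L)/2$, independently across markets. Let $B$ be the number of such ballots.

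**Proposition 6.** *Let Assumptions 1 and 2 hold, and let $\tau$ be bounded.*

*(i) $\hat\lambda$ is unbiased, with variance at most $L^2/(4n)$. If $\lambda=1/2$, then $1\le\operatorname{Var}(\psi)\le L^2$, and the $t$-statistic for $E[\psi]=0$ converges to a standard normal uniformly over all such $\nu$.*

*(ii) For every $n$ and $\nu$,*

$$B\sim\mathrm{Binomial}\Big(n,\ \frac12+\frac{\lambda-1/2}{L}\Big).$$

*Against $\lambda=1/2+\delta/\sqrt n$ with $\delta>0$, the power of the one-sided level $\alpha$ binomial test of $\lambda=1/2$ tends to $\Phi\big(2\delta/L-\Phi^{-1}(1-\alpha)\big)$.*

*(iii) Suppose $z$ takes two values with equal probability. Then $\kappa=1/L$. If also $L\ge3$, every sequence of level $\alpha$ tests of $\lambda=1/2$ satisfies*

$$\limsup_{n\to\infty}\ \inf_{\nu:\ \lambda=1/2+\delta/\sqrt n}\Pr(\text{reject})\ \le\ \Phi\Big(\frac{2\delta}{L-2}-\Phi^{-1}(1-\alpha)\Big).$$

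DMSS show that weak instruments drive the variance of the RV numerator toward zero and can distort size. Here the variance under the null is at least one, and the binomial test needs no approximation at all. The reason is that the two models supply the first stage, so it is never estimated.

A weak instrument instead shows up as a large $L$, which is known before any outcome is seen. In the setting of part (iii), the resulting loss of power is largely unavoidable. The binomial test has worst-case local efficiency of at least $(1-2/L)^2$ relative to any valid test.

**Misspecification:** Suppose a fraction $\varepsilon$ of markets generates arbitrary data, while the rest satisfy our assumptions. Let $\lambda_1$ and $\lambda_2$ be the population shares of the two models. Then $E[\psi]$ is within $\varepsilon L$ of $\lambda_2-\lambda_1$, so the more common model still wins if its lead exceeds $\varepsilon L$.

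**Estimated Demand:** Part (ii) yields a confidence interval for $\lambda$ at each value of the demand parameters. Their union over a $1-\alpha'$ confidence set for those parameters covers $\lambda$ with probability at least $1-\alpha-\alpha'$, provided the conditions of Proposition 6 hold at the true value.

## 6 Testing Conduct with More than Two Models

Now let $m\in\{1,\dots,M\}$. Three models can offset one another in ways that no pair can.

*Example 2:* Let demand for a single good be $\exp(-p/z)$, so that the monopoly markup is $z$. Model $m$ has conduct parameter $(m-1)/(M-1)$ and price $p=c+z(m-1)/(M-1)$. Let $M\ge3$, $\mathcal Z=\{1,\dots,M-1\}$, and $c\in[1,1+M/2]$. The instrument is falsifying for every pair of models, because mean price has a different slope in $z$ under each.

To each subset $N\subseteq\mathcal Z$, assign the type with $m=M-|N|$ and $c=1+\sum_{i\in N}i/(M-1)$. Its price is

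$$p=1+\frac1{M-1}\sum_{i=1}^{M-1}\big(i\cdot1\{i\in N\}+z\cdot1\{i\notin N\}\big).$$

Adding $z$ to $N$, or removing it, leaves this price unchanged and flips the parity of $|N|$. Drawing $N$ uniformly among even subsets thus gives the same data as drawing it uniformly among odd subsets. Yet the two economies have no model in common. (The construction resembles the switching components of discrete tomography.)

The failure comes from too few values of the instrument. Let $z$ be scalar, and let $I(y)$ be a continuous index of the outcome, such as an average price or the outside share. Write $I_m(u,z)=I(Y_m(u,z))$.

**Proposition 7.** *Let Assumptions 1 and 2 hold with $M$ models, together with one of the following conditions.*

*(a) Distinct pass-through: $\mathcal Z$ contains a closed interval of positive length on which each $\partial_zI_m$ exists and is continuous in $(u,z)$. For $z$ in this interval and $m\ne m'$,*

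$$Y_m(u,z)=Y_{m'}(u',z)\ \Longrightarrow\ \partial_zI_m(u,z)\neq\partial_zI_{m'}(u',z).$$

*(b) Single crossing: $\mathcal Z$ contains $z_1<\dots<z_M$ such that, for $m<m'$ and $k<M$,*

$$I_{m'}(u',z_k)\ge I_m(u,z_k)\ \Longrightarrow\ I_{m'}(u',z_{k+1})>I_m(u,z_{k+1}).$$

*Then $\nu$ is identified, and statement (iii) of Proposition 3 holds. In particular, the share of each model has a bounded unbiased estimator. If $M=2$, then $\tau$ is bounded.*

Prices in Example 2 have the single crossing property, so the number of values in (b) cannot be lowered to $M-1$. Condition (a) compares models only where they produce the same outcome, which makes it easy to check.

**Corollary 1.** *Let Assumptions 1 and 2 hold with demand (1), and let $\mathcal Z$ contain an interval of positive length. Consider Nash price setting under $M$ ownership structures, each obtained from the previous one by merging firms. Then the conclusions of Proposition 7 hold.*

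With logit demand, one continuous demand shifter thus reveals how many markets have independent pricing, how many have a given partial cartel, and how many have a full cartel.

## 7 Conclusion

When conduct varies across markets, RV weights each market by its response to the instruments, and the selected model may describe only a small minority. The data can nevertheless contain an unweighted count. Under Assumptions 1 and 2, any instrument that always separates two models also identifies how many markets follow each and supports exact inference on that share.

These results need full independence of the instrument and a known equilibrium map, which is more than RV needs. We have not treated equilibrium selection that is unknown to the researcher, and for three or more models we prove that unbiased estimators exist without constructing them. We also have not taken the method to data. How precisely typical instruments can count markets is an open empirical question.

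## Appendix A: Proofs

We first fix notation and prove two lemmas, maintaining Assumptions 1 and 2.

Let $\Theta=\{1,\dots,M\}\times\mathcal U$, and write $o(\theta,z)=(Y_m(u,z),z)$. The set $\mathcal O=o(\Theta\times\mathcal Z)$ of possible observations is compact. Define

$$T\psi(\theta)=\int\psi(o(\theta,z))\,\pi(dz)=E[\psi(y,z)\mid\theta].$$

Then $T$ is a bounded operator from $C(\mathcal O)$ to $C(\Theta)$. Its adjoint, acting on finite signed measures, is $A\sigma=\sum_mA_m\sigma_m$. We use the following form of the open mapping theorem (Rudin, 1991, Theorem 4.13).

**(OM)** *Let $T$ be a bounded operator between Banach spaces whose adjoint satisfies $\|T^*\sigma\|\ge k\|\sigma\|$ for all $\sigma$ and some $k>0$. Then $T$ is onto, and every $h$ with $\|h\|<k$ equals $T\psi$ for some $\psi$ with $\|\psi\|<1$.*

**Lemma A.1.** *For every finite signed measure $\sigma$ on $\mathcal U$, $(A_m\sigma)^\pm=A_m\sigma^\pm$, and hence $|A_m\sigma|=A_m|\sigma|$.*

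*Proof.* The map $(u,z)\mapsto(Y_m(u,z),z)$ is a continuous injection on a compact set, so it is a homeomorphism onto its image. It therefore carries the mutually singular measures $\sigma^+\otimes\pi$ and $\sigma^-\otimes\pi$ to mutually singular measures. ∎

Call compact sets $C_1,\dots,C_M\subseteq\mathcal U$, not all empty, a *masking family* if

$$Y_m(C_m,z)\subseteq\bigcup_{m'\ne m}Y_{m'}(C_{m'},z)\qquad\text{for all }m\text{ and all }z\in\mathcal Z .$$

**Lemma A.2.** *Suppose no masking family exists. Then (i) $\|A\sigma\|\ge k\|\sigma\|$ for all $\sigma$ and some $k>0$, and (ii) if $M=2$, then $\tau$ is bounded.*

*Proof.* For (i), suppose instead that $\|\sigma^n\|=1$ and $\|A\sigma^n\|\to0$. By Lemma A.1 and the triangle inequality,

$$A_m|\sigma^n_m|\le|A\sigma^n|+\sum_{m'\ne m}A_{m'}|\sigma^n_{m'}| .$$

Along a subsequence, $|\sigma^n|$ converges weakly to a distribution $\mu$ on $\Theta$. Integrating nonnegative continuous functions and taking limits gives $A_m\mu_m\le\sum_{m'\ne m}A_{m'}\mu_{m'}$.

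Let $C_m$ be the support of $\mu_m$. The support of $A_m\mu_m$ is $\{(Y_m(u,z),z):u\in C_m,\ z\in\mathcal Z\}$. The inequality places this set inside the union of the other supports. So the $C_m$ form a masking family, which is a contradiction.

For (ii), the set $\mathcal E$ of pairs $(\theta,z)$ at which $\phi_z(\theta)$ is defined is closed, and $\phi$ is continuous on it. Both facts follow from the homeomorphism in the proof of Lemma A.1. For bounded $f\ge0$, let

$$Kf(\theta)=\int 1\{(\theta,z)\in\mathcal E\}\,f(\phi_z(\theta))\,\pi(dz).$$

If $f$ is upper semicontinuous, so is the integrand, and so is $Kf$ by Fatou's lemma. The probability of making at least $k$ moves is $q_k=K^k1$. These functions decrease to an upper semicontinuous limit $q$ with $q=Kq$.

Suppose $\max q>0$, and let $C$ be the compact set of maximizers. For $\theta\in C$, the equation $q=Kq$ forces $\phi_z(\theta)$ to be defined and to lie in $C$ for $\pi$-almost every $z$. The set of such $z$ is closed, so it is all of $\mathcal Z$. The two parts of $C$ then form a masking family, which is a contradiction.

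Hence $q=0$. The compact sets $\{q_k\ge1/2\}$ decrease and have empty intersection, so $q_k<1/2$ everywhere for some $k$. It follows that $q_{ik}\le2^{-i}$ for all $i$, and $\tau=\sum_{i\ge0}q_i\le2k$. ∎

**Proof of Proposition 1.** The pricing equation gives

$$p-\Delta_1=c+1\{m=2\}D,\qquad p-\Delta_2=c-1\{m=1\}D .$$

By Assumption 1, $E[\zeta_j(z)c_j]=0$. Hence $g_1=\lambda d_2$ and $g_2=-(1-\lambda)d_1$, and the claims follow. ∎

**Proof of Proposition 2.** Steps (1)–(4) compare how the markup gap responds to $z$ under the two models. Step (5) turns this into a comparison of weights. A dot denotes the derivative with respect to $z$ along equilibrium, holding $u$ fixed.

**Step (1)** We use the aggregative form of logit pricing (Nocke and Schutz, 2018). Take any ownership structure. Let $S_f$ be the total share of firm $f$, and let $s_0$ be the outside share. The first order conditions are $\beta(p_j-c_j)=b_f:=1/(1-S_f)$ for $j\in f$. With $v_f=\sum_{j\in f}e^{\xi_j-\beta c_j}$ and $x=z+\log s_0$, equilibrium solves

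$$\log S_f+\frac1{1-S_f}=\log v_f+x,\qquad e^{x-z}+\sum_fS_f=1 .$$

The first equation makes $S_f$ a smooth increasing function of $x$, with derivative $\eta(S_f)$, where

$$\eta(S)=\Big[\frac1S+\frac1{(1-S)^2}\Big]^{-1}.$$

The second equation then has a unique solution, which is smooth in $(u,z)$. Differentiating it gives

$$\dot x=\frac{s_0}{s_0+\Sigma},\qquad \Sigma=\sum_f\eta(S_f). \tag{2}$$

**Step (2)** Define the odds $r_f=S_f/s_0=v_fe^{z-b_f}$. Because $s_0\le1-S_f$ and $\Sigma\ge\eta(S_f)$,

$$\dot b_f=b_f^2\,\eta(S_f)\,\dot x\ \le\ b_f^2\,\eta(S_f)\,\frac{1-S_f}{1-S_f+\eta(S_f)}=S_f ,$$

with equality when there is a single owner. Under model 1, the odds therefore grow at rate $\dot r_f/r_f=1-\dot b_f\ge1/b_f$. Under model 2, write $b^c=1/s_0$ for the cartel's scaled markup. The odds $r^c_f=v_fe^{z-b^c}$ of each original firm then grow at rate exactly $1/b^c$.

**Step (3)** Let $R_f=\sum_{g\ne f}r_g>0$, and define $R_f^c$ likewise. Under model 1, $b_f-1=r_f/(1+R_f)<r_f$. Hence

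$$(b_f-1)e^{b_f}<v_fe^z<e^z\sum_gv_g=(b^c-1)e^{b^c},$$

so $b_f<b^c$. By compactness $\gamma>0$. Moreover $r_f=e^{b^c-b_f}r_f^c\ge e^\gamma r^c_f$ for every firm.

**Step (4)** At any outcome, the gap for a product whose owner has odds $r$ and whose rivals have total odds $R$ satisfies

$$\beta D_j=\frac1{s_0}-\frac1{1-S_f}=R+\frac{rR}{1+R}.$$

Both partial derivatives of this expression are positive. If $r$ and $R$ both grow at rate $t$, its derivative is $tH(r,R)$, where

$$H(r,R)=R+r\big[1-(1+R)^{-2}\big].$$

The function $H$ is increasing in both arguments, and $H(kr,kR)\ge kH(r,R)$ for $k\ge1$. Write $D^{(m)}$ for the gap at the equilibrium of model $m$. By Steps (2) and (3), all odds under model 1 grow at a rate of at least $1/b^c$, so

$$\beta\dot D_j^{(1)}\ \ge\ \frac{H(r_f,R_f)}{b^c}\ \ge\ e^\gamma\,\frac{H(r^c_f,R^c_f)}{b^c}\ =\ e^\gamma\beta\dot D^{(2)}_j\ >\ 0. \tag{3}$$

**Step (5)** Let $\bar D_m(z)$ be the average of $D_j^{(m)}$ over products and over the common distribution of $u$. By (3), for $z'>z$,

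$$\bar D_1(z')-\bar D_1(z)\ \ge\ e^\gamma\big(\bar D_2(z')-\bar D_2(z)\big)\ >\ 0. \tag{4}$$

For one nondecreasing instrument $\zeta$ and an independent copy $z'$ of $z$,

$$d_m=\tfrac12E\big[(\zeta(z')-\zeta(z))(\bar D_m(z')-\bar D_m(z))\big],$$

so $d_1\ge e^\gamma d_2>0$. For interval indicators, $\|d_m\|_W^2$ is the variance of the interval means of $\bar D_m$. These means inherit (4), and a variance is half the expected squared difference of two independent copies. In both cases $\|d_1\|_W\ge e^\gamma\|d_2\|_W>0$, and Proposition 1 gives the bound.

For the last claim, let $\mathcal U$ be a single point at which firms are symmetric. Then $b_f<2$, while $b^c\to\infty$ as the common level of $\xi$ grows. Hence $\gamma\to\infty$.

Finally, (3) shows that $D^{(1)}_j$ is strictly increasing in $z$ for every $u$. With $\zeta(z)=z-E[z]$, we thus have $Q_2>0$ whenever model 1 holds in all markets. Since $Q_2=0$ under any $A_2G_2$, the instrument is falsifying, as claimed in Section 4. ∎

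**Proof of Proposition 3.** We first show that (i) implies (ii). The map $\mu\mapsto\|A_2\mu_2-A_1\mu_1\|$ is a supremum of weakly continuous functions. It therefore attains its minimum on the weakly compact set of distributions on $\Theta$. If the minimum is zero, then $A_1\mu_1=A_2\mu_2$, and both measures have mass $1/2$. The distributions $2\mu_1$ and $2\mu_2$ then violate (i).

Next we show that (ii) implies (iii). Any two signed measures satisfy $\|P+P'\|\ge\big\||P|-|P'|\big\|$, as one sees by taking densities. By Lemma A.1, every signed measure $\sigma$ on $\Theta$ therefore satisfies

$$\|A\sigma\|=\|A_1\sigma_1+A_2\sigma_2\|\ \ge\ \big\|A_2|\sigma_2|-A_1|\sigma_1|\big\|\ \ge\ \kappa\|\sigma\| . \tag{5}$$

By (OM), $T$ is onto, which is (iii).

Under (iii), the law of the data determines $\int h\,d\nu$ for every continuous $h$, which gives (iv). Statement (iv) implies (v). If (i) fails, then $\lambda=0$ and $\lambda=1$ can generate the same data, so (v) implies (i).

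It remains to prove the last two claims. A randomized rule names model 2 with probability $(1+V(y,z))/2$ for some measurable $V$ with $|V|\le1$. It is correct with probability $(1+TV)/2$ at types of model 2 and $(1-TV)/2$ at types of model 1. For $k<\kappa$, (5) and (OM) give such a $V$ with $TV=k$ on model 2 and $TV=-k$ on model 1. Conversely, let $\mu$ attain $\kappa$. Averaged over $\mu$, any rule is correct with probability

$$\tfrac12+\tfrac12\int V\,d(A_2\mu_2-A_1\mu_1)\ \le\ \tfrac12(1+\kappa). \qquad∎$$

**Proof of Proposition 4.** The maximum that defines $a_m$ is attained by weak compactness.

Suppose $A\nu'=A\nu$, and let $\sigma=\nu'-\nu$. Then $A_1\sigma_1=-A_2\sigma_2$. Taking positive and negative parts with Lemma A.1 gives

$$A_1\sigma_1^-=A_2\sigma_2^+,\qquad A_2\sigma_2^-=A_1\sigma_1^+ .$$

Because $\nu'\ge0$, we have $\sigma_m^-\le\nu_m$, and hence $\|\sigma_m^-\|\le a_m$. The change in the share is $\|\sigma_2^+\|-\|\sigma_2^-\|=\|\sigma_1^-\|-\|\sigma_2^-\|$, which lies in $[-a_2,a_1]$.

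Conversely, let $(\mu,\mu')$ attain $a_1$. For $t\in[0,1]$, the distribution with parts $\nu_1-t\mu$ and $\nu_2+t\mu'$ generates the same data and has share $\lambda+ta_1$. The other half of the interval is obtained in the same way. ∎

**Proof of Proposition 5.** For (i), by Lemma A.2 it suffices to rule out a masking family. If $(C_1,C_2)$ is one, then both sets are nonempty, and every $\phi_z$ maps each of them continuously into the other.

Let $z_0$ and $z_1$ be the two values in the statement. By the Krylov–Bogolyubov theorem, a continuous map of a nonempty compact metric space into itself has an invariant distribution. Let $G_1$ be one for $\phi_{z_1}\circ\phi_{z_0}$ on $C_1$, and let $G_2$ be its image under $\phi_{z_0}$. Then $G_1$ is the image of $G_2$ under $\phi_{z_1}$.

The map $\phi_z$ preserves the outcome at $z$. So model 1 with $G_1$ and model 2 with $G_2$ give the same distribution of outcomes at $z_0$, and also at $z_1$. This contradicts the hypothesis.

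For (ii), conditioning on the first draw gives $\tau=1+K\tau$. If the true type is $\theta=(2,u)$, then $\tau_2(y,z)=\tau(\theta)$ for every $z$, while $E[\tau_1(y,z)\mid\theta]=K\tau(\theta)$. Hence $E[\psi\mid\theta]=\tau(\theta)-K\tau(\theta)=1$. For $\theta=(1,u)$ the roles are reversed, and the mean is $-1$. ∎

**Proof of Proposition 6.** By Proposition 5, $E[\psi]=2\lambda-1$. Also $\operatorname{Var}(\psi)\le L^2$. If $\lambda=1/2$, then $\operatorname{Var}(\psi)\ge\operatorname{Var}(E[\psi\mid\theta])=1$. The Berry–Esseen theorem, together with Chebyshev's inequality for the sample variance, gives the uniform limit in (i).

The ballots are iid with success probability $(1+E[\psi]/L)/2$. This gives the distribution in (ii), and the normal approximation to the binomial gives the power. We prove (iii) in two steps.

**Step (1)** Link $\theta$ to $\phi_z(\theta)$ whenever the latter is defined. Each $\phi_z$ is its own inverse on its domain, and each type has at most one link for each of the two values of $z$. The connected components are therefore paths or cycles. The simulation is a simple random walk on a component, stopped when it steps off an end. Since $\tau$ is finite, every component is a finite path $\theta_1,\dots,\theta_\ell$, along which the models alternate.

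There are distinct observations $o_0,\dots,o_\ell$ such that $\theta_i$ produces $o_{i-1}$ and $o_i$ with probability $1/2$ each. The gambler's ruin formula gives $\tau(\theta_i)=i(\ell+1-i)$, so $|\psi(o_i)|=|\ell-2i|$. Hence $L$ is the number of types on a longest path.

The rule $V=\psi/L$ and Proposition 3 show that $\kappa\ge1/L$. If $\mu$ is uniform on a longest path, then $A_2\mu_2-A_1\mu_1$ vanishes except for atoms of size $1/(2L)$ at $o_0$ and $o_L$. Thus $\kappa=1/L$.

**Step (2)** Take the first $\ell=2\lfloor L/2\rfloor$ types of a longest path, and let

$$\sigma=\pm\frac1{\ell-1}\sum_{i=1}^{\ell-1}(-1)^i\big([\theta_i]-[\theta_{i+1}]\big),$$

where $[\,\cdot\,]$ denotes a unit point mass. Choose the sign so that each term moves mass from model 1 to model 2. Then $\sigma$ has total mass zero and gives mass one to model 2. Since $A[\theta_i]=([o_{i-1}]+[o_i])/2$, the sum telescopes:

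$$A\sigma=\pm\frac{-[o_0]+[o_1]-[o_{\ell-1}]+[o_\ell]}{2(\ell-1)} .$$

Fix $\epsilon\in(0,1)$. Let $\nu^0$ put mass $(1-\epsilon)/2$ on each of $\theta_1$ and $\theta_\ell$, and spread the remaining mass evenly over all $\ell$ types. Because $\ell$ is even, $\nu^0$ has $\lambda=1/2$. For small $|t|$, $\nu^0+t\sigma$ is a distribution with $\lambda=1/2+t$.

The laws $A\nu^0+tA\sigma$ form a multinomial family. Each atom of $A\sigma$ has probability at least $(1-\epsilon)/4$ under $A\nu^0$. The Fisher information at $t=0$ therefore satisfies

$$0<\mathcal I\le\frac{4}{(1-\epsilon)(\ell-1)^2}.$$

The log likelihood ratio of $t=\delta/\sqrt n$ against $t=0$ is asymptotically normal with variance $\delta^2\mathcal I$. Its limiting mean is $-\delta^2\mathcal I/2$ under the null and $\delta^2\mathcal I/2$ under the alternative. By the Neyman–Pearson lemma, the limiting power of any level $\alpha$ test is at most $\Phi(\delta\sqrt{\mathcal I}-\Phi^{-1}(1-\alpha))$. Letting $\epsilon\to0$ and using $\ell-1\ge L-2$ gives the bound. ∎

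**Proof of Proposition 7.** By Lemma A.2 and (OM), it suffices to rule out a masking family. Suppose one exists, and define its upper envelope

$$\bar I(z)=\max_m\ \max_{u\in C_m}I_m(u,z).$$

At each $z\in\mathcal Z$, a maximizing type shares its outcome with a type of another model in the family. That type is then also a maximizer.

Under (a), $\bar I$ is Lipschitz on the interval, so it is differentiable at some interior point $z$. Take two maximizers $(m,u)$ and $(m',u')$ at this point, with $m\neq m'$ and the same outcome. The functions $I_m(u,\cdot)$ and $I_{m'}(u',\cdot)$ lie below $\bar I$ and touch it at $z$. Both therefore have derivative $\bar I'(z)$, which contradicts (a).

Under (b), let $m_k$ be the largest model that attains the maximum at $z_k$. At least two models attain it, so $m_1\ge2$. By single crossing, the maximizing type of model $m_k$ lies strictly above every type of a lower model in the family at $z_{k+1}$. The two or more models that attain the maximum at $z_{k+1}$ are thus all at least $m_k$, so $m_{k+1}\ge m_k+1$. This gives $m_M\ge M+1$, which is impossible. ∎

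**Proof of Corollary 1.** Take $I=-\log s_0=z-x$. By (2), $\partial_zI_m=\Sigma_m/(s_0+\Sigma_m)$, where $\Sigma_m$ is the sum of $\eta(S_f)$ over the firms of ownership structure $m$.

The ratio $\eta(S)/S=[1+S/(1-S)^2]^{-1}$ is strictly decreasing. Hence $\eta(S+S')<\eta(S)+\eta(S')$ for positive $S$ and $S'$ with $S+S'<1$. At a given outcome, every merger therefore strictly lowers $\Sigma_m$, and with it $\partial_zI_m$. Condition (a) of Proposition 7 follows. ∎
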